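# Exact Monte Carlo Boxes for Nearest Neighbors under Arbitrary Separable Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit-based Monte Carlo optimization finds nearest neighbors by sampling the $d$ terms of a distance instead of adding them up. It needs a tail bound on those terms, and its savings vanish when a few coordinates carry the distance. We show that the triangle inequality can replace the tail bound. Let the distance on $n$ points be a sum of $d$ black-box functions, each satisfying the relaxed triangle inequality of a $p$-th power of a metric. We give an online procedure that draws exact importance samples for any $m$ adaptively chosen pairs in total expected time $\tilde O(nd+m)$, on every dataset. With $\tilde O(nd)$ overhead, the optimal number of coordinate-wise distance computations per sample is $\Theta((\log n/\log\log n)^p)$. Consequently, any comparison-based nearest neighbor algorithm can pay for the dimension once per point, and again only for near ties. For sums of metrics we also characterize the cost of exact search in terms of the distance matrix and the gaps, up to logarithmic factors and an additive $n$. The lower bound holds against algorithms that exploit correlation between arms in any way.

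## I. Introduction

The Monte Carlo method estimates a long sum from a few of its terms, and it works well when large terms are sampled with correspondingly large probability. Finding such probabilities is usually as hard as computing the sum. We study this difficulty for separable distances

$$\rho(u,v)=\sum_{j=1}^d\rho_j(u,v)$$

on $n$ points, where reading one term $\rho_j(u,v)$ has unit cost.

Bagaria, Baharav, Kamath and Tse [1] treat each candidate neighbor as an arm of a bandit. An arm is pulled through a *Monte Carlo box*, which samples a uniformly random coordinate. Given a constant bound on the sub-Gaussian parameters of these samples, and Gaussian distances, they build the $k$-nearest neighbor ($k$-NN) graph at cost $\tilde O(n(n+d))$ instead of $O(n^2d)$. If one coordinate can carry a constant fraction of a distance, however, uniform sampling needs order $d$ samples to notice it. They improve the box for sparse data and for Euclidean distance, and they raise three broader questions.

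1. How does the cost of finding a good sampling distribution trade off against the cost of using it?
2. Can savings in $d$ be combined with the savings in $n$ of other methods?
3. What can be gained from correlation between arms, and what dataset-dependent lower bound survives it?

We answer these questions when each $\rho_j$ is a black box satisfying a relaxed triangle inequality. The coordinates may be strings under edit distance, vertices of graphs, or points of manifolds. They may also be numbers compared by a power of their difference or by the Huber loss.

Our main result, Theorem 1, makes the ideal sampling distribution of every pair available at polylogarithmic amortized cost. A request for $(u,v)$ returns a coordinate drawn exactly in proportion to $\rho_j(u,v)$, together with an exponential variable of rate exactly $\rho(u,v)$. For a parameter $\kappa$, answering $m$ requests costs

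$$\tilde O(n^{1+1/\kappa}d)+O(\kappa^p m).$$

The bound involves no tail parameter, intrinsic dimension or aspect ratio. Theorem 3 shows that the factor $\kappa^p$ is optimal, which answers the first question.

Since requests may be adaptive, the box can serve any algorithm that compares distances, and that algorithm keeps its own savings in $n$ (Corollary 2). This answers the second question. For the third, Theorems 2 and 4 show that when the $\rho_j$ are metrics, the cost of exact search is governed by the packing numbers of the nearly optimal points.

### A. Related work on $k$-nearest neighbors

Adaptive coordinate sampling is developed further in [2], whose lower bound restricts the algorithm to uniform samples. The triangle inequality is combined with noisy distance oracles in [3]. Pairwise correlation between arms is exploited in [4], [5]. These works assume bounded or light-tailed samples.

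For $\ell_1$ and $\ell_2$, sketches [6], [7] give short summaries from which distances can be estimated. For $\ell_p$ with $p>2$, data-independent sketches need size polynomial in $d$ [8], and sketch-based distance oracles [9] inherit this cost. Data-dependent sketches with average-case guarantees appear in [10]. Efremenko and Porat [11] treat sums of a general metric in pattern matching, by partitioning an explicitly known alphabet.

The closest work is that of Herold, Nanongkai, Spoerhase, Varma and Wu [12]. They compare two candidates by sampling coordinates in proportion to the candidates' difference. After polynomial preprocessing, they answer approximate $\ell_p$ queries in time nearly linear in $n$. We use their comparison in Section IV. White and Zhang [13] select coordinates for $\ell_\infty$ by a girth argument. Triangle-inequality bounds are used to avoid expensive distance computations in [14] and to sample points in [15]. For black-box coordinates, we know of no earlier worst-case bound below $md$ for estimating $m$ distinct distances to within a factor $1\pm\epsilon$.

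### B. Techniques and their sources

We draw samples by Poisson thinning [16], with a proposal built from two previously computed distances. At a single distance scale, those distances are chosen by a version of the Baswana–Sen spanner [17] and its streaming forms [18], [19]. The spanner cannot be built in advance in near-linear time, because a black-box metric can hide one close pair among $\binom n2$.

Two further steps make an online construction work. First, exact samples reveal nothing about the spanner's random choices, so adaptive requests behave like fixed ones. Second, a proxy rule ensures that an average point takes part in only polylogarithmically many scales.

Section IV is a multilevel Monte Carlo method [20]. The lower bounds use edge deletion, as in [21], [13], and disjoint bumps, as in Lipschitz bandits [22].

### C. Outline

Section II constructs the box, and Section III applies it to nearest neighbors. Section IV exploits correlation, and Section V gives lower bounds. Sections VI and VII discuss limitations and conclude. The longer proofs are in Appendices A–C.

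## II. Exact Monte Carlo boxes

### A. Background

Let $n,d\ge2$, fix a known constant $p\ge1$, and put $C=2^{p-1}$. Each $\rho_j$ is nonnegative and symmetric, satisfies $\rho_j(u,u)=0$, and obeys

$$\rho_j(u,v)\le C\big(\rho_j(u,z)+\rho_j(z,v)\big).\tag{1}$$

Metrics have $p=1$, and $p$-th powers of metrics satisfy (1) by convexity. The dataset is arbitrary but fixed. Repeatedly halving a chain gives

$$\rho(u_0,u_\ell)\le(2\ell)^{p-1}\sum_{i=1}^{\ell}\rho(u_{i-1},u_i).\tag{2}$$

Put $Q=(2n)^p$. By (2), points joined by a path whose edges have length at most $t$ are within distance $Qt$.

A coordinate-wise distance computation, or *evaluation*, reveals one value $\rho_j(u,v)$. Time is measured on a real RAM with unit-cost evaluations, logarithms, rounding and uniform random numbers. Logarithms are base two unless written $\ln$. Constants may depend on $p$, and $\tilde O$ hides polylogarithmic factors. We write $a\wedge b=\min(a,b)$.

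An **exact box** answers a request $(u,v)$ with independent variables $T$ and $J$, where

$$T\sim\mathrm{Exp}(\text{rate }\rho(u,v)),\qquad \mathbb P(J=j)=\frac{\rho_j(u,v)}{\rho(u,v)}.\tag{3}$$

This law must hold conditionally on the entire past. If $\rho(u,v)=0$, the answer is $T=\infty$. Requests may depend on the data and on earlier answers.

An *envelope* for $(u,v)$ is a vector $w$ with $w_j\ge\rho_j(u,v)$ for all $j$. Write $W=\sum_jw_j$. To **draw** with an envelope, start a clock at zero and repeat the following trial at most $d$ times:

- Advance the clock by an $\mathrm{Exp}(W)$ variable and choose $j$ with probability $w_j/W$.
- With probability $\rho_j(u,v)/w_j$, return the clock and $j$.

If no trial succeeds, evaluate all $d$ coordinates, sample (3) directly, and add the clock to $T$. If there is no envelope, or if $W=0$, skip the trials.

**Lemma 1.** *A draw has law (3), whatever the envelope. It uses at most $2d$ evaluations, and at most $2W/\rho(u,v)$ in expectation when $\rho(u,v)>0$.*

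*Proof.* The proposals form a marked Poisson process with rates $w_j$, so the accepted proposals form one with rates $\rho_j(u,v)$. Its first point has law (3). The time of the $d$-th proposal is a stopping time, so the rest of the process may be replaced by a fresh copy. The expected number of trials is at most $W/\rho(u,v)$, and the full evaluation at most doubles their cost. ∎

### B. The algorithm `Box`

It remains to find light envelopes. To *store* a pair is to evaluate all its coordinates and keep the resulting vector, its sum, and an alias table for sampling from it. This takes $O(d)$ time. An integer scale $s$ *fits* $(u,v)$ if

$$2^{s-2}<\rho(u,v)\le2^s.$$

Envelopes come from two sources. All records below are created when first needed.

**Links.** Draw sets $[n]=A_0\supseteq A_1\supseteq\dots\supseteq A_{\kappa-1}$, keeping each element independently with probability $n^{-1/\kappa}$ at each step. Put $A_\kappa=\emptyset$. For each point $u$ and scale $s$ we keep centers $z_i(u,s)$ and sets $Z_i(u,s)$. Initially $z_0(u,s)=u$, the other centers are undefined, and the sets are empty.

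The pair $(u,v)$ is *linked* at scale $s$ if some center $z=z_i(u,s)$ lies in $Z_i(v,s)$, or if this holds with $u,v$ exchanged. The corresponding envelope is

$$w_j=C\big(\rho_j(u,z)+\rho_j(z,v)\big).\tag{4}$$

**Proxies.** Links alone would cost about $\kappa n^{1+1/\kappa}$ stored pairs at every scale. To avoid this, we let a point be replaced by a much closer point that has already been handled.

For each $(v,s)$ we keep a list $L(v,s)$, initially empty. We also keep a sample $S(v,s)$ of $B$ independent uniform draws from the list, which is empty if the list is. Here

$$h=\lceil2\log n\rceil+1,\qquad B=\lceil14h\ln n\rceil.$$

Let $F$ be the graph of pairs stored in step 2 of Algorithm 1, with lengths $\rho$. Two points are *$s$-close* if $F$ joins them by a path, possibly empty, whose edges have length at most $2^s/(dQ)$. Their distance is then at most $2^s/d$.

The pair $(u,v)$ *has a proxy* at scale $s$ if some $c\in S(v,s)$ is $s$-close to $u$, or if this holds with $u,v$ exchanged. In the first case the envelope is

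$$w_j=C\big(2^s/d+\rho_j(c,v)\big),\tag{5}$$

and the second case is symmetric. A pair is *covered* at scale $s$ if it is linked or has a proxy there.

**Algorithm 1: `Insert`$(u,v,s)$**, called only when $s$ fits $(u,v)$.

1. If $(u,v)$ has a proxy at scale $s$, stop.
2. For $(a,b)=(u,v),(v,u)$, if $a$ has not yet *entered* scale $s$:
   - mark $a$ as having entered scale $s$;
   - store $(a,b)$, and store $(a,c)$ for every $c\in S(b,s)$;
   - append $a$ to $L(b,s)$ and redraw $S(b,s)$.
3. For $i=0,\dots,\kappa-1$ in order, and for $(a,b)=(u,v),(v,u)$: if $z=z_i(a,s)$ is defined, $z\notin Z_i(b,s)$, and $z_{i+1}(b,s)$ is undefined:
   - add $z$ to $Z_i(b,s)$ and store $(b,z)$;
   - if $z\in A_{i+1}$, set $z_{i+1}(b,s)=z$.

Each vector in (4) and (5) is stored or constant, so a trial takes $O(1)$ time.

Let $\beta(u,v)$ be the least $t\ge0$ such that stored pairs of length at most $t$ connect $u$ and $v$. It is infinite if there is no such $t$. Put $M=\lceil64\ln(4d)\rceil$.

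**Algorithm 2: `Box`$(u,v)$.**

1. If $\beta(u,v)=0$, return $\infty$. If it is finite, test coverage at all scales with $\beta/Q\le2^s\le4Q\beta$, and keep the lightest envelope found.
2. Draw $(T,J)$. If this reveals that $\rho(u,v)=0$, store the pair and return $\infty$.
3. With probability $1/M$, make $M$ further draws. Let $\bar T$ be their mean time and set $s=\lceil\log(5/(4\bar T))\rceil$. If `Insert`$(u,v,s)$ would change any record, compute $\rho(u,v)$ exactly, and execute the call if $s$ fits.
4. Return $(T,J)$.

**Theorem 1 (Main Theorem).** *For every integer $1\le\kappa\le\log n$ and every dataset satisfying (1), `Box` is an exact box. It answers any $m$ adaptively chosen requests using*

$$O\big(n^{1+1/\kappa}d\log^6(nd)+\kappa^pm\big)$$

*evaluations in expectation. Its expected time obeys the same bound plus $O(m\log^4n)$.*

The proof is in Appendix A. A pair covered at a fitting scale has an envelope of total $O(\kappa^p)\rho(u,v)$. Any other request may cost $O(d)$, but it has a good chance of causing a new pair to be stored. The work lies in showing that few pairs are ever stored.

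Taking $\kappa\approx\log n/\log\log n$ gives

$$\tilde O(nd)+O\big(m(\log n/\log\log n)^p\big)$$

evaluations. We use this choice below.

### C. Confidence intervals

The variable $\rho(u,v)T$ is standard exponential on every dataset. If $\bar T$ is the mean of $\ell$ answers, the Chernoff bound gives

$$\mathbb P\big(|\rho(u,v)\bar T-1|>\alpha\big)\le2e^{-\ell\alpha^2/4},\qquad0<\alpha\le1.\tag{6}$$

Thus $O(\epsilon^{-2}\log(2/\delta))$ requests make $1/\bar T$ a $(1\pm\epsilon)$ estimate of the distance with probability at least $1-\delta$. No variance has to be supplied or estimated. A zero distance is recognized from one answer.

## III. Nearest neighbor algorithms

### A. Approximate nearest neighbors

Theorem 1, inequality (6) and a union bound give the following.

**Corollary 1 (Approximate distances).** *Any $m$ adaptively chosen distances can be estimated to within a factor $1\pm\epsilon$, simultaneously with probability at least $1-\delta$, in expected time $\tilde O(nd+m/\epsilon^2)$.*

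In particular, a $(1+\epsilon)$-approximate $k$-NN graph takes time $\tilde O(nd+n^2/\epsilon^2)$ on every dataset.

### B. Exact nearest neighbors

The *relative gap* of two distances $a,b$ is $\gamma=|a-b|/\max(a,b)$. For a tie we read $\gamma^{-2}\wedge d$ as $d$.

**Corollary 2 (Savings in both $n$ and $d$).** *Each task below can be performed with success probability at least $1-\delta$. The bounds are on the expected time spent on the success event.*

*(a) Suppose an algorithm accesses distances only by comparing them, and fix its random choices. If its comparisons have relative gaps $\gamma_1,\dots,\gamma_m$, they can all be answered correctly in time*

$$\tilde O\Big(nd+\sum_{t=1}^m(\gamma_t^{-2}\wedge d)\Big).$$

*(b) Suppose each point has a unique set of $k\le n-2$ nearest neighbors. If $v$ is one of those of $u$, let $\gamma_{uv}$ be the relative gap between $\rho(u,v)$ and the distance from $u$ to its $(k+1)$-th neighbor. Otherwise use the $k$-th neighbor. The exact $k$-NN graph can be found in time*

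$$\tilde O\Big(nd+\sum_{u\ne v}(\gamma_{uv}^{-2}\wedge d)\Big).$$

The proof, by successive refinement of the intervals (6), is in Appendix B. Part (b) has the form of the main theorem of [1], with the sub-Gaussian parameters removed. Part (a) applies, for example, to the neighbor-of-neighbor search behind kGraph [23]. That search examines the same pairs and returns the same graph, while a comparison with constant relative gap has polylogarithmic amortized cost.

## IV. Improved Monte Carlo boxes for metrics

In this section $p=1$. Let $X$ be a set of $n$ points and let $x_0$ be a query with a unique nearest neighbor $x^*\in X$. Write

$$\theta_x=\rho(x_0,x),\qquad\Delta_x=\theta_x-\theta_{x^*},\qquad\Delta_{\min}=\min_{x\ne x^*}\Delta_x.$$

### A. Paired samples

For $y,z\in X$ at positive distance, request $(T,J)$ for $(y,z)$ and compute

$$Y=\frac{\rho_J(x_0,y)-\rho_J(x_0,z)}{\rho_J(y,z)}.$$

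**Lemma 2.** *For $0<\alpha\le1$, the means $\bar Y,\bar T$ of $O(\alpha^{-2}\log(2/\delta))$ such samples satisfy $|\bar Y/\bar T-(\theta_y-\theta_z)|\le\alpha\rho(y,z)$ with probability at least $1-\delta$.*

*Proof.* The triangle inequality gives $|Y|\le1$, and (3) gives $\mathbb EY=(\theta_y-\theta_z)/\rho(y,z)$. By Hoeffding's inequality and (6), with the stated probability we have both $|\bar Y-\mathbb EY|\le\alpha/2$ and $|1/\bar T-\rho(y,z)|\le\alpha\rho(y,z)/2$. Add the two errors. ∎

### B. Sharing samples between arms

Nearby arms can now share most of their samples. Let $P(r,\Delta)$ be the largest number of points with gaps at most $\Delta$ and pairwise distances at least $r$. Define

$$H=\sup_{r\ge16\Delta>0}\big(P(r,\Delta)-1\big)\Big(\frac{r^2}{\Delta^2}\wedge d\Big).\tag{7}$$

The algorithm uses a symmetric table $\tilde\rho$ with $\rho\le\tilde\rho\le2\rho$ on $X\times X$. Corollary 1 supplies it once, for all queries, in time $\tilde O(nd+n^2)$.

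**Algorithm 3: `Net-NN`.** Set $A=X$, $\epsilon=\max\tilde\rho$ and $K=\lceil\frac12\log d\rceil$. While $|A|>1$:

1. Put $N_{-1}=A$. For $i=0,\dots,K$, choose a maximal $N_i\subseteq N_{i-1}$ whose pairwise $\tilde\rho$-distances exceed $2^i\epsilon$. Give each point of $N_{i-1}\setminus N_i$ a *level-$i$ parent* in $N_i$ at $\tilde\rho$-distance at most $2^i\epsilon$.
2. Estimate the difference in $\theta$ between each point and its parent. Use zero at level 0. At higher levels, use Lemma 2 with error $\epsilon/K$.
3. If $|N_K|=1$, give its point the value zero. Otherwise compute $\theta$ exactly on $N_K$. Add the estimated differences along parent edges to get values $\hat\theta_x$ on $A$.
4. Delete the points with $\hat\theta_x>\min_A\hat\theta+4\epsilon$, and halve $\epsilon$.

**Theorem 2 (Correlated exact search).** *Let $R=6+\lfloor\log(\operatorname{diam}(X)/\Delta_{\min})\rfloor$. With probability at least $1-\delta$, `Net-NN` ends with $A=\{x^*\}$ after*

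$$O\big((n+H)\,R\log^3d\,\log(nR/\delta)\big)$$

*requests and direct evaluations.*

The proof is in Appendix B. Applying the theorem to every point $x$, with its own quantity $H_x$, gives the exact nearest neighbor graph from $\tilde O(nd+n^2+\sum_xH_x)$ evaluations. Here $\tilde O$ also hides the factors $R$.

In a set with pairwise distances at least $r$, all but one point are at least $r/2$ from $x^*$. Hence

$$H\le4\sum_{x\ne x^*}\Big(\frac{\rho(x,x^*)^2}{\Delta_x^2}\wedge d\Big),$$

which is the cost of comparing every arm separately with $x^*$. The left side can be much smaller. Suppose every ball of radius $t\ge r$ holds at most $O((t/r)^D)$ points at pairwise distance at least $r$, for a constant $D\ge2$. A nonzero term of (7) has $\Delta_{\min}\le\Delta\le\theta_{x^*}/7$, so its packing has diameter at most $3\theta_{x^*}$. Since $P\le n^{1-2/D}P^{2/D}$,

$$H=O\big(n^{1-2/D}\,\theta_{x^*}^2/\Delta_{\min}^2\big).$$

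## V. Lower bounds

### A. The cost of a sample

An overhead of $\Omega(nd)$ is unavoidable once every point has been requested, because any point could be an outlier in a single coordinate. The cost per request in Theorem 1 is also optimal, even for a weaker task.

**Theorem 3 (Optimal trade-off).** *Fix $p\ge1$ and $a\ge0$. Let $n$ be sufficiently large and $72(a+3)\le\kappa\le\log n/\log\log n$. Suppose a procedure answers each request, before seeing the next, with a number that is within a factor $1\pm\frac14$ of the distance with probability at least $0.9$. If it uses at most*

$$n^{1+1/\kappa}d\log^a(nd)+\tau m$$

*evaluations in expectation, for all $d$, all $m$ and all datasets satisfying (1), then $\tau=\Omega(\kappa^p)$. The constant depends only on $p$ and $a$.*

An exact box provides such an estimate from $O(1)$ requests. So with overhead $\tilde O(nd)$, the optimal cost per sample is $\Theta((\log n/\log\log n)^p)$.

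### B. A dataset-dependent lower bound

**Theorem 4 (Lower bound with correlated arms).** *Let $(X,\rho)$ be any finite metric space and let $d\ge8$ be even. Let $(\Delta_x)$ be nonnegative numbers, exactly one of them zero, with $|\Delta_x-\Delta_y|\le\rho(x,y)/2$. There is a distribution over coordinate metrics on $X\cup\{x_0\}$ with these properties.*

1. *Every instance has distance matrix $\rho$ on $X$ and gaps $(\Delta_x)$.*
2. *Any algorithm that finds the nearest neighbor with probability at least $0.9$ on all sums of metrics makes $\Omega(H)$ evaluations in expectation. This holds even if evaluations inside $X$ are free.*

The gaps of any query satisfy $|\Delta_x-\Delta_y|\le\rho(x,y)$. Halving them meets the hypothesis and does not decrease $H$. Thus Theorem 2 is tight for every distance matrix and, up to this factor of two, for every gap profile, apart from logarithms and the additive $n$. Theorems 3 and 4 are proved in Appendix C.

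### C. The role of the triangle inequality

**Proposition 1.** *Let $\varphi\ge0$ be a symmetric function on an alphabet, zero on the diagonal, that violates (1) for every $p$. Suppose sums of $\varphi$ have an exact box with time $\tilde O(nd+m)$. Then, given three suitable symbols for each $n$, Boolean $n\times n$ matrices can be multiplied in randomized time $\tilde O(n^2)$.*

*Proof.* Take $d=n$ and symbols with $\varphi(a,b)>2d(\varphi(a,c)+\varphi(c,b))$. Encode rows by $1\mapsto a$, $0\mapsto b$, and columns by $1\mapsto b$, $0\mapsto c$. A row and a column with a common one are at distance at least $\varphi(a,b)$. Otherwise their distance is below $\varphi(a,b)/2$. By (6), $O(\log n)$ requests decide each entry of the product. ∎

No multiplication algorithm this fast is known.

## VI. Discussions

**Scope.** The guarantee of Theorem 1 is amortized. A single request can cost $\Omega(d)$, and the stored vectors occupy $\tilde O(nd)$ words in expectation. Theorem 2 counts requests and evaluations; building its nets takes a further $\tilde O(n^2)$ arithmetic operations per round. Theorem 4 chooses how the given distances split among coordinates, so a particular split may be easier. We have not optimized the logarithms or run experiments.

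**Extensions.** Theorem 3 uses the online arrival of requests. We do not know whether a batch of pairs given in advance can be served at constant cost per pair with overhead $\tilde O(nd)$. It would also be useful to find the analogue of (7) for $p$-th powers of metrics.

## VII. Conclusion

A relaxed triangle inequality is enough to make Monte Carlo estimation of separable distances efficient on every dataset. A nearly linear number of fully computed distances, chosen as requests arrive, yields exact importance samples for all the requested pairs at an optimal cost per sample. These samples can be used inside existing search algorithms, and for metrics they reduce exact search to a cost set by the geometry of the nearly optimal points.

## Appendix A: Proofs for `Box`

### A. Coverage

**Lemma 3.** *After `Insert`$(u,v,s)$, the pair is covered at scale $s$. Whenever a pair is covered at a fitting scale, step 1 of `Box` finds an envelope with $W\le2(4\kappa)^p\rho(u,v)$.*

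*Proof.* If the call stops in step 1, the pair has a proxy. Otherwise let $i$ be the highest level at which $u$ or $v$ has a center after the call, say $u$. That center was defined before step 3 handled level $i$, and $z_{i+1}(v,s)$ is undefined. Hence $z_i(u,s)\in Z_i(v,s)$, and the pair is linked.

By induction on $i$, a point $a$ is joined to each member of $Z_i(a,s)$ by a chain of at most $i+1$ pairs inserted at scale $s$. The induction uses $z_i(a,s)\in Z_{i-1}(a,s)$ for $i\ge1$. By (2), each of the two vectors in (4) has sum at most $(2\kappa)^{p-1}\kappa2^s$. Thus

$$W\le C(2\kappa)^p2^s.$$

For (5), the scale $s$ fits $(c,v)$, so $W\le2C2^s$, which is no larger. If $s$ fits $(u,v)$ then $2^s<4\rho(u,v)$, giving the stated bound.

In both cases, stored pairs of length at most $Q2^s$ connect $u$ and $v$. So $\beta\le Q2^s$. Also $2^s<4\rho(u,v)\le4Q\beta$. Therefore `Box` tests the scale $s$. ∎

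### B. The number of entries

An *entry* is a pair $(a,s)$ such that $a$ has entered scale $s$.

**Lemma 4.** *For any sequence of calls to `Insert`, the expected number of entries is $O(n\log^2n\log(nd))$.*

*Proof.* Put $\lambda=\lceil\log(dQ^2)\rceil$. Let $K_s(x)$ be the component of $x$ in the graph of *all* pairs at distance at most $2^s$, and put

$$\sigma_s(x)=\lfloor\log|K_s(x)|\rfloor.$$

These objects are used only in the analysis. A set of fewer than $2^{\sigma+1}$ points cannot contain two disjoint sets of at least $2^\sigma$ points. Hence, for $t\le s$,

$$K_s(x)=K_s(y),\quad\sigma_t(x)=\sigma_s(x),\quad\sigma_t(y)=\sigma_s(y)\quad\Longrightarrow\quad K_t(x)=K_t(y).\tag{8}$$

*Growing entries.* Call $(x,s)$ *growing* if $\sigma_{s-\lambda}(x)<\sigma_s(x)$. The function $s\mapsto\sigma_s(x)$ jumps at most $\log n$ times, so at most $n\lambda\log n$ pairs $(x,s)$ are growing.

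If $s$ fits $(a,b)$, then $K_s(a)=K_s(b)$. Their components at scale $s-\lambda$ differ, since otherwise $\rho(a,b)\le Q2^{s-\lambda}\le2^{s-2}$. By (8), one of $(a,s)$ and $(b,s)$ is growing. So a non-growing entry is always appended to a list $L(b,s)$ with $(b,s)$ growing. There are at most $n\lambda\log n$ such lists.

*Checkpoints.* At most $n^2$ scales fit some pair. Arrange the corresponding integers $s-\lambda$ as keys in a balanced binary search tree. Each root-to-leaf path has at most $h$ keys.

For a non-growing $(x,s)$ at such a scale, let

$$e(x,s)=\inf\{t:\sigma_t(x)=\sigma_s(x)\}\le s-\lambda,$$

allowing $-\infty$. Its *checkpoint* is the key in $[e(x,s),s-\lambda]$ nearest the root. This key lies on the root paths of both the largest and the smallest key in the interval. Two bounds follow.

- For a fixed $s$, there are at most $h$ possible checkpoints.
- For a fixed $x$, there are at most $h(1+\log n)$ possible checkpoints over all scales, because $e(x,s)$ takes at most $1+\log n$ values.

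Let $X_t$ be the set of points that have checkpoint $t$ at some scale. Then

$$\sum_t|X_t|\le nh(1+\log n).\tag{9}$$

*Unpopular entries.* Call a non-growing entry *popular* if the list it joins is nonempty and at least a fraction $1/(2h)$ of its current members have the same checkpoint. Consider a list of final length $\ell$. Its $i$-th member with a given checkpoint can be unpopular only if $i-1<\ell/(2h)$. Summing over checkpoints, the list has at most $\ell/2+h$ unpopular non-growing members.

*Popular entries.* Let $\mathcal G$ be the event that every sample ever drawn contains each checkpoint that has frequency at least $1/(2h)$ in its list. There are at most $n^3$ entries, hence at most $n^3$ redraws. Therefore

$$\mathbb P(\mathcal G^c)\le n^3h\,e^{-B/(2h)}\le hn^{-4}.$$

Suppose $\mathcal G$ holds and a popular entry $(a,s)$, with checkpoint $t$, joins $L(b,s)$. That list is nonempty, so $b$ has already entered scale $s$. No record has therefore changed since step 1 of this call.

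Some $c\in S(b,s)$ has checkpoint $t$. Both $a$ and $c$ lie in $K_s(b)$, so (8) gives $K_t(a)=K_t(c)$. Consequently,

$$\rho(a,c)\le Q2^t\le\frac{2^s}{dQ}.$$

The proxy test failed, so $a$ and $c$ were not connected in $F$ by edges of length at most $Q2^t$. After $(a,c)$ is stored, they are. Each popular entry with checkpoint $t$ thus strictly coarsens the partition of $X_t$ defined by this connectivity. By (9), there are at most $nh(1+\log n)$ popular entries.

*Total.* On $\mathcal G$, the number $E$ of entries, which is also the total length of the lists, satisfies

$$E\le n\lambda\log n+\big(E/2+hn\lambda\log n\big)+nh(1+\log n).$$

Hence $E=O(n\lambda\log^2n)$ on $\mathcal G$. The complement contributes at most $n^3\cdot hn^{-4}=O(1)$ to the expectation. ∎

### C. The number of stored pairs

**Lemma 5.** *Suppose the sequence of calls is independent of the random choices inside `Insert`, including the sets $A_i$. Then the number $U$ of storing operations in `Insert` satisfies $\mathbb EU=O(n^{1+1/\kappa}\log^5(nd))$.*

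*Proof.* Step 2 stores at most $B+1$ pairs per entry. Steps 1 and 2 do not depend on the $A_i$. We may therefore condition on the calls that reach step 3 without changing the law of the $A_i$.

Fix an entry $(b,s)$ and a level $i\le\kappa-2$, and condition also on $A_0,\dots,A_i$. By induction on the level, this determines all level-$i$ centers and the calls at which they are set. It therefore determines the sequence of distinct level-$i$ centers that the partners of $b$ offer to it.

Each of these centers belongs to $A_{i+1}$ independently with probability $n^{-1/\kappa}$. The set $Z_i(b,s)$ stops growing at the first one that does, so its expected size is at most $n^{1/\kappa}$. At the last level, $Z_{\kappa-1}(b,s)\subseteq A_{\kappa-1}$, whose expected size is also $n^{1/\kappa}$. Thus

$$\mathbb EU\le(B+1+\kappa n^{1/\kappa})\,\mathbb EE,$$

and Lemma 4 completes the proof. ∎

### D. Proof of Theorem 1

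Both (4) and (5) are envelopes at any scale, fitting or not. Lemma 1 therefore shows that `Box` is exact.

*Adaptivity.* Generate in advance the sets $A_i$ and the random tape used for list samples. Consider the transcript of requests, answers, coins of bias $1/M$, and results of the additional draws. Given the whole past, the law of its next item depends only on the data and its earlier items. The transcript is therefore independent of the randomness generated in advance.

The transcript determines the sequence of fitting triples $(u,v,s)$ produced in step 3. The link and proxy records are those obtained by calling `Insert` on all these triples, because only calls with no effect are skipped. So Lemma 5 applies.

*Zero distances.* A request at distance zero incurs evaluations only if it joins two components of the stored zero-length pairs. Such requests cost $O(nd)$ in total. All remaining requests have positive distance.

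*Verification.* By (6), with probability at least $1-1/(2d)$ the mean in step 3 satisfies $|\rho\bar T-1|\le1/4$. Then $5/(4\bar T)\in[\rho,5\rho/3]$, so $s$ fits. Exact computations at non-fitting scales therefore cost $O(1)$ per request in expectation. Every call that changes a record stores a pair. The remaining verifications and all the storing thus cost $O(dU)$.

*Draws.* Each request makes two draws in expectation. Call it *good* if its pair is covered at a fitting scale when it arrives, and *bad* otherwise. By Lemmas 1 and 3, the draws of a good request cost $O(\kappa^p)$ in expectation. Those of a bad request cost $O(d)$.

Given the past, a bad request produces a fitting scale with probability at least $1/(2M)$. By Lemma 3, the resulting call changes a record. Hence the expected number of bad requests is at most $2M\,\mathbb EU$. The total expected number of evaluations is

$$O(\kappa^pm+nd+dM\,\mathbb EU),$$

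which is the claimed bound.

*Time.* Dynamic trees [24] maintain a minimum spanning forest under edge insertions, and return the longest edge of a forest path, in $O(\log n)$ amortized time. One forest for $F$ tests closeness, and another for all stored pairs gives $\beta$. Other records are kept in balanced dictionaries.

A request tests $O(\log n)$ scales, each with $O(B+\kappa)$ operations of cost $O(\log n)$. Whether `Insert` would change a record can be checked in the same way, without evaluations. This adds $O(\log^4n)$ time per request. Storing a pair and updating the records takes $O(d+\log n)$ time, which the stated bound absorbs. ∎

## Appendix B: Proofs for the nearest neighbor algorithms

### A. Proof of Corollary 2

Give the $t$-th estimate failure probability $\delta/(2t^2)$, and work on the event that all estimates succeed. For $\epsilon\le1/2$, a $(1\pm\epsilon)$ estimate of a distance $a$ yields an interval that contains $a$ and lies inside $[a(1-4\epsilon),a(1+4\epsilon)]$. Two such intervals are disjoint once $8\epsilon$ is below the relative gap.

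For (a), estimate both distances with $\epsilon=1/2,1/4,\dots$ until their intervals are disjoint. If $\epsilon^{-2}$ exceeds $d$, compute both exactly instead. The costs form a geometric series with sum $\tilde O(\gamma^{-2}\wedge d)$.

For (b), fix $u$ and use the same schedule on the set $A$ of undecided points. Suppose $k'$ neighbors remain to be found. Accept a point if its interval lies strictly below at least $|A|-k'$ others, and reject it if its interval lies strictly above at least $k'$ others. These decisions are correct.

Once $8\epsilon<\gamma_{uv}$, the interval of $v$ is disjoint from those of all undecided points on the other side of the boundary, so $v$ is decided. Points still undecided when $\epsilon^{-2}>d$ are evaluated exactly. Each pair costs $\tilde O(\gamma_{uv}^{-2}\wedge d)$.

In both parts, the number of requests on the success event has a deterministic bound. Apply Theorem 1 to the run truncated at that bound. ∎

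### B. Proof of Theorem 2

In round $t$, give each of the at most $n$ estimates failure probability $\delta/(2nt^2)$. Assume they all succeed.

A path to $N_K$ has at most one edge at each level. Its level-0 edge contributes error at most $\epsilon$, by the triangle inequality. The other edges contribute at most $\epsilon$ together. Thus $\hat\theta$ is within $2\epsilon$ of $\theta$ on $A$, up to a common additive constant.

It follows that $x^*$ survives, and that every survivor has gap at most $8\epsilon$. Each round therefore starts with all gaps at most $16\epsilon$. This also holds in the first round, where $\operatorname{diam}(X)\le\epsilon\le2\operatorname{diam}(X)$. By round $R$ we have $8\epsilon<\Delta_{\min}$, so only $x^*$ remains.

The points of $N_i$ have pairwise distances greater than $2^{i-1}\epsilon$. For $9\le i\le K$, apply (7) with $r=2^{i-1}\epsilon$ and $\Delta=16\epsilon$. Since $4^{i-5}\le d$, this gives $(|N_i|-1)4^{i-5}\le H$. For $i<9$ we use $|N_i|\le n$. Hence

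$$(|N_i|-1)4^i=O(n+H),\qquad0\le i\le K.\tag{10}$$

At a level $i\ge1$ there are at most $|N_{i-1}|-1$ parent edges. Each has length in $(0,2^i\epsilon]$. Lemma 2 with $\alpha=1/(K2^i)$ uses $O(K^24^i\log(nR/\delta))$ samples per edge.

If $|N_K|>1$, the exact computations cost $d|N_K|\le2\cdot4^K(|N_K|-1)$. By (10), a round costs $O((n+H)K^3\log(nR/\delta))$. Multiply by $R$. ∎

## Appendix C: Proofs of the lower bounds

### A. Proof of Theorem 3

Set

$$D=\lceil n^{(a+2)/\kappa}\rceil,\qquad m=nD,\qquad g=\Big\lfloor\frac{\kappa}{18(a+3)}\Big\rfloor,\qquad d=\lfloor g^p/2\rfloor.$$

Since $n^{1/\kappa}\ge\log n$, we have

$$n^{1/\kappa}\log^{a+1}n\le D\le n^{(a+3)/\kappa}.$$

Also $2\le d\le\log^pn$. The first term of the assumed cost is therefore $o(md)$. It suffices to show that the whole bound exceeds $md/10$, since then $\tau\ge d/20=\Omega(\kappa^p)$. Suppose it does not.

Let the requests $e_1,\dots,e_m$ be independent uniform elements of $[n]^2$, and let $G$ be the undirected multigraph they form. In the instance $I$, every coordinate is

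$$\rho_j=\min(\operatorname{dist}_G,g)^p.$$

Fix $t$. Let $I_j$ use $G-e_t$ in coordinate $j$ only, and let $I^-$ use $G-e_t$ in all coordinates. All these instances satisfy (1). Run the procedure on each with the same random choices.

The graph $G-e_t$ and the first $t-1$ requests of the run on $I^-$ are independent of $e_t$. By Markov's inequality, that part of the run makes at most $10md$ evaluations with probability at least $0.99$. By a Chernoff bound, all degrees in $G-e_t$ are at most $8D$ with probability $1-o(1)$. Its balls of radius $g$ then have at most $V=(8D)^{g+1}$ points, where

$$DV^2\le D^{4g+5}\le D^{9g}\le\sqrt n.$$

Adding $e_t$ can change the truncated distance of $(x,y)$ only if one of its endpoints is within distance $g$ of $x$ and the other is within distance $g$ of $y$. This has probability at most $2V^2/n^2$. On the two events above, the probability that some evaluated pair is affected, or that the endpoints of $e_t$ are within distance $g$ in $G-e_t$, is at most

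$$\frac{20mdV^2}{n^2}+\frac Vn=o(1).$$

Thus, with probability at least $0.98$, both of the following hold:

- The runs on $I$ and on every $I_j$ agree through request $t-1$.
- The distance of $e_t$ is $d$ in $I$, and is $d-1+g^p\ge2d$ in every $I_j$.

Let $N_t$ be the number of evaluations made on $I$ during request $t$, and choose $j$ uniformly and independently. Coordinate $j$ is read during that request with probability at most $\mathbb EN_t/d$. If it is not read and both statements hold, the runs on $I$ and $I_j$ give the same answer, which is wrong for one of them.

Each run errs with probability at most $0.1$, so $0.98-\mathbb EN_t/d\le0.2$. Summing over $t$ gives expected cost at least $0.78md$, a contradiction. ∎

### B. Proof of Theorem 4

Assume $H>0$, and choose $r\ge16\Delta$ whose term in (7) is at least $H/2$. Let $x^*$ be the point with gap zero. Take $P(r,\Delta)$ points as in the definition. The open balls of radius $r/2$ around them are disjoint, so we can keep $N=P(r,\Delta)-1$ points $y_1,\dots,y_N$ whose balls avoid $x^*$.

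*The instances.* Put $b_i(x)=\max(0,r/2-\rho(x,y_i))$. For any signs $\xi_i$, the function $\sum_i\xi_ib_i$ is 1-Lipschitz. The only case to check is when $x$ and $y$ lie in different balls $i$ and $i'$, and there

$$b_i(x)+b_{i'}(y)=r-\rho(x,y_i)-\rho(y,y_{i'})\le\rho(x,y).$$

For a sign matrix $\xi\in\{\pm1\}^{N\times d}$, define

$$f_j(x)=\operatorname{diam}(X)+\Delta_x+\frac12\sum_i\xi_{ij}b_i(x).$$

Each $f_j$ is 1-Lipschitz. It is also at least $\operatorname{diam}(X)/2$, because $r\le\operatorname{diam}(X)$. Hence setting $\rho_j=\rho/d$ on $X\times X$ and $\rho_j(x_0,x)=f_j(x)/d$ defines a metric. One evaluation reveals at most one sign.

Choose the rows of $\xi$ independently and uniformly among vectors with sum zero. Then $\theta_x=\operatorname{diam}(X)+\Delta_x$, which gives property 1.

*The alternatives.* Put $a=\lfloor2d\Delta/r\rfloor+1$. Then $a\le d/8+1\le d/4$. In alternative $i$, row $i$ is instead uniform among vectors with sum $-2a$. This lowers $\theta_{y_i}$ by $ar/(2d)>\Delta$ and leaves $\theta_{x^*}$ unchanged. So $x^*$ is no longer the nearest neighbor.

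*Distinguishing them.* Under either distribution, the distinct signs read from row $i$ are draws without replacement, however their positions are chosen. Suppose at most $d/8$ have been read. Let $q$ and $q'$ be the probabilities that the next sign is negative under the original distribution and the alternative. Then

$$|q-q'|\le\frac{8a}{7d},\qquad q'\ge\frac38,\qquad1-q'\ge\frac18.$$

The relative entropy of this draw, in nats, is at most

$$\frac{(q-q')^2}{q'(1-q')}\le\frac{28a^2}{d^2}.$$

Let $\ell=\lfloor(d/8)\wedge(d^2/(1400a^2))\rfloor$. By the chain rule and Pinsker's inequality, the laws of the first $\ell$ draws differ in total variation by at most $0.1$.

Consider the event that the algorithm returns $x^*$ after reading at most $\ell$ distinct signs of row $i$. It is determined by those draws, the other rows and the algorithm's random choices. Its probability is at most $0.1$ under alternative $i$, and hence at most $0.2$ under the original distribution.

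With probability at least $0.7$, the algorithm therefore reads at least $\ell+1$ signs of row $i$. Since $a\le\max(4d\Delta/r,2)$,

$$\ell+1=\Omega\Big(\frac{r^2}{\Delta^2}\wedge d\Big).$$

Summing over the $N$ rows gives $\Omega(H)$ evaluations in expectation. ∎
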